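\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}
\title{The Control Cost of Identifying a Linear Classifier with a Driftless Vehicle under Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
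\maketitle

\begin{abstract}
An agent moves through Euclidean space to identify an unknown linear classifier from noisy labels, and pays for control energy and for time. It is a driftless, translation invariant, bracket generating vehicle with a compact internal configuration space. Its state is observed, its inputs are unconstrained and disturbed by white noise, and labels arrive continuously or at Poisson times. For a fixed price of time we prove the following: (i) for every such agent, the minimax cost of accuracy $\eps$ with confidence $1-\delta$ equals $\beta(\eps)\log(1/\delta)$ up to constant factors, where $\beta(\eps)$ is the minimum of a Rayleigh quotient determined by the dynamics; (ii) this cost is attained by feedback laws that solve one step control problems; (iii) for agents of degree $s$, an explicit condition on Lie brackets, $\beta(\eps)$ has order $\eps^{-\min(1,2/s)}$; (iv) the cost has order $1/\eps$ for a unicycle, and order $\eps^{-2/F_{n+3}}$ when the sensor is towed on the last of $n$ trailers, where $F_j$ are the Fibonacci numbers.
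\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Motivation}
A learner that can query any point identifies a threshold or a halfspace to accuracy $\eps$ from $O(\log(1/\eps))$ noisy labels \cite{bz,cn,chk}. A robot has to bring its sensor to each query point and keep it there. In \cite{rj}, Raghavan and Johansson formulate the identification of a line as a control problem with known dynamics and quadratic control cost. They propose greedy one step controllers and simulate them on a unicycle. They leave three questions open: convergence under label noise, which dynamic programs lead to one step controllers, and the formal relation of the problem to dual control and adaptive sampling. Underlying these is a quantitative question. How much control effort does a given accuracy cost, and which property of the dynamics determines it?

In \cite{lipor,kearns}, samples are traded against distance for a sensor that can be placed exactly. In \cite{ramdas}, queries are perturbed by independent unobserved noise, with no dynamics and no control cost. In \cite{hooker}, a diffusion is controlled to maximize the Fisher information about a parameter of its own dynamics. In \cite{campbell}, a sequential test pays directly for the strength of its signal. In \cite{welker}, energy is traded against the accuracy with which a noisy particle stays near a known target. We know of no earlier bounds on the control cost of identifying a classifier when the motion itself is noisy.

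Such noise changes the order of the cost. An undisturbed driftless vehicle can park anywhere without spending energy, so bisection makes the cost polylogarithmic in $1/\eps$. A disturbed vehicle must work to remain near the boundary, where the informative labels are.

\subsection{Problem Considered}
We keep the objective, the full state observation and the quadratic cost of \cite{rj}, and work in any dimension $d\ge2$. The model differs from that of \cite{rj} as follows. Time is continuous and has a price $\gamma\ge1$. The inputs are unconstrained and are disturbed by white noise. Labels, with signal level $a$, arrive continuously or at Poisson times. The parameters lie in a known cube, and no labeled points are given. The agent is any driftless, translation invariant, bracket generating system whose internal configuration space is compact. This class contains the unicycle, with or without trailers.

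\subsection{Contributions}
Our main result, Theorem \ref{thm:main}, determines the minimax cost for every agent in this class. For $a\le 9/10$, $\delta\le1/4$ and $\eps$ small in terms of the agent and $\gamma$,
\begin{equation}\label{eq:main}
J^*(\eps,\delta)\asymp a^{-2}\,\beta(\eps)\,\log(1/\delta),
\end{equation}
with constants that depend only on the agent. The quantity $\beta(\eps)$, defined in \eqref{eq:beta}, acts as the price of one unit of time within distance $\eps$ of a \emph{known} hyperplane. Thus the cost factors into a statistical term and a control term, and not knowing where to go costs only a constant factor. The lower bound holds for all feedback policies. The upper bound is attained by controls that solve the one step problem in a Bellman equation. This answers the three questions of \cite{rj} for the present model. We do not analyze the particular algorithms of \cite{rj}.

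Theorem \ref{thm:degree} evaluates $\beta$ for agents that have a degree $s$ in the sense of Definition \ref{def:degree}. Roughly, $s$ is the length of the Lie bracket needed to cross the boundary from the least favorable configuration. For small $\eps$ the price has order $\sqrt\gamma/\eps$ if $s=1$ and $\eps^{-2/s}$ if $s\ge2$. Hence a \emph{less} maneuverable vehicle learns more cheaply at high accuracy. The reason is that a direction which is hard to actuate is also hard for actuator noise to disturb. Towing the sensor on one, two or three trailers lowers the unicycle's cost from $\eps^{-1}$ to $\eps^{-2/3}$, $\eps^{-2/5}$ or $\eps^{-1/4}$.

Several tools are classical. These are the logarithmic transformation between eigenvalue problems and control \cite{holland,todorov}, the change of measure bound for sequential experiments \cite{kcg}, the use of control balls to estimate eigenvalues \cite{fefferman}, and hole filling \cite{widman}. The case $s=2$ needs a trace inequality at characteristic points. Related inequalities for particular vector fields are in \cite{bcx,gmm}, and we prove the one we need directly. The Fibonacci degree of nonholonomy of trailer systems is from \cite{lr,jean}.

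\subsection{Outline}
Section \ref{sec:form} defines the problem. Section \ref{sec:analysis} studies the price $\beta$, derives the one step control problem and proves the lower bound. Section \ref{sec:alg} gives the algorithm and the main theorem. Section \ref{sec:ex} treats examples, and Section \ref{sec:concl} lists open questions.

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on the agent, and $f\asymp g$ if also $g\lesssim f$. We fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. We set $\sgn 0=1$.

\section{Problem Formulation}\label{sec:form}
\subsection{The Agent}
The state is $\zeta=(p,q)\in M=\R^d\times Q$. Here $p=(x,z)\in\R^{d-1}\times\R$ is the position of the sensor. The internal configuration $q$ lies in a compact connected manifold $Q$ without boundary, possibly a point. We fix a smooth positive density $dq$, integrate on $M$ against $dp\,dq$, and write $|E|$ for the measure of a set $E$. The dynamics are the Stratonovich equation
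\begin{equation}\label{eq:dyn}
d\zeta=\sum_{i=1}^kX_i(\zeta)\circ(u_i\,dt+dW_i),\quad \zeta_0=(0,q_0),
\end{equation}
where the $W_i$ are independent Brownian motions. Any other positive noise intensity reduces to this one by rescaling the $X_i$, which changes only the constants.

For a word $I=(i_1,\dots,i_j)$ of length $|I|=j\ge1$, let $X_I=X_{i_1}\cdots X_{i_j}$ and let $X_{[I]}$ be the corresponding iterated Lie bracket. We assume that the $X_i$ are smooth, that their coefficients do not depend on $p$, and that the $X_{[I]}$ span the tangent space everywhere. By compactness, the brackets of length at most some $S$ suffice. We write $X\varphi=(X_1\varphi,\dots,X_k\varphi)$.

\subsection{The Noise Model}
The classifier has parameter $\theta=(\rho,c)\in\Theta=[-1,1]^{d-1}\times[-1,1]$. The true label at $\zeta$ is $\sgn\ell_\theta(\zeta)$, where
\[
\ell_\theta(\zeta)=z-\rho\cdot x-c .
\]
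The sensor has a known signal level $a\in(0,1]$ and produces a cumulative signal $Y$ in one of two ways.

\textit{Discrete labels.} At each tick of an independent Poisson clock of rate one, the sensor returns the true label with probability $(1+a)/2$ and its negative otherwise. $Y_t$ is the sum of the labels returned by time $t$. The case $a=1$ gives exact labels.

\textit{Continuous labels.} Here $dY=a\sgn\ell_\theta(\zeta)\,dt+dW_0$, with $W_0$ another independent Brownian motion. This is the diffusion scaling of one weak label at every control step.

In both cases, the Kullback--Leibler divergence between two classifiers accumulates at a rate $D$ while their true labels differ, and at rate zero otherwise. The rates are $D=a\log\frac{1+a}{1-a}$ and $D=2a^2$ respectively. So $D\le4a^2$ when $a\le9/10$.

\subsection{The Control Problem}
The agent observes $W_1,\dots,W_k$, hence its state, and $Y$. A policy consists of a progressively measurable, locally square integrable input $u$, a stopping time $\tau$, and an estimate $\hat\theta$ determined by the observations up to $\tau$. Independent randomization is allowed. The policy is $(\eps,\delta)$-correct if $\PP_\theta(\|\hat\theta-\theta\|_\infty>\eps)\le\delta$ for all $\theta\in\Theta$. For $\gamma\ge1$ let
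\[
J^*(\eps,\delta)=\inf\ \sup_{\theta\in\Theta}\ \E_\theta\int_0^\tau\big(|u|^2+\gamma\big)\,dt,
\]
where the infimum is over $(\eps,\delta)$-correct policies.

Let $\cE(\varphi)=\int(|X\varphi|^2+\gamma\varphi^2)$. The \emph{price} of a strip of half-width $w$ is
\begin{equation}\label{eq:beta}
\beta_\rho(w)=\inf_{\varphi\in C_c^\infty(M)}\frac{\cE(\varphi)}{\int_{|\ell_\theta|\le w}\varphi^2},\quad
\beta=\sup_{\rho}\beta_\rho ,
\end{equation}
with $\rho$ ranging over $[-1,1]^{d-1}$. By translation invariance $\beta_\rho$ does not depend on $c$. It is nonincreasing in $w$ and at least $\gamma$.

\section{Analysis of the Problem}\label{sec:analysis}
In this section $\ell=z-\rho\cdot x$. For a test function $\varphi$ we put $m(w)=\int_{|\ell|\le w}\varphi^2$.

\subsection{Facts on Bracket Generating Systems}
Let $\dist(\zeta,\eta)$ be the least time in which the undisturbed agent moves from $\zeta$ to $\eta$ with $|u|\le1$. Let $B(\zeta,r)$ be the closed balls of this metric, and let $e^{tZ}$ be the flow of a vector field $Z$. We use the following known facts. Their local constants, including a radius $r_0\in(0,1]$, are uniform on $M$ by translation invariance.

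\textit{Fact 1} \cite{nsw}. For $r\le r_0$, $|B(\zeta,2r)|\lesssim|B(\zeta,r)|$. If $Z$ is a fixed combination, with bounded smooth coefficients, of brackets of length at most $s$, then $\dist(\zeta,e^{tZ}\zeta)\lesssim|t|^{1/s}$ for small $t$.

\textit{Fact 2} \cite{jerison}, \cite[Sections 3 and 11]{hk}. For $\varphi\in C_c^\infty(M)$ there is $G\ge0$ with $\int G^2\lesssim\int|X\varphi|^2$ such that
\[
|\varphi(\zeta)-\varphi(\eta)|\le\dist(\zeta,\eta)\,\big(G(\zeta)+G(\eta)\big)
\]
whenever $\dist(\zeta,\eta)\le r_0$. This is the pointwise form of the Poincar\'e inequality, and $G$ is a multiple of a truncated maximal function of $|X\varphi|$.

\textit{Fact 3} \cite[Section 11]{hk}. A compactly supported function $\varphi$ that is $1$-Lipschitz for $\dist$ lies in the $\cE$-closure of $C_c^\infty(M)$, and $|X\varphi|\le1$ almost everywhere.

\textit{Fact 4} \cite{hormander,bony}. Sets on which $\cE$ is bounded are precompact in $L^2_{\rm loc}$. The operator
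\[
\Delta=-\sum_iX_i^*X_i=\sum_i\big(X_i^2+(\dv X_i)X_i\big)
\]
is hypoelliptic, also after adding a smooth potential. The diffusion generated by $\Delta/2$ has a smooth, symmetric, strictly positive transition density $\pi_t(\zeta,\eta)$.

\subsection{Geometric Interpretation of the Price}
The extent of a ball across the boundary is
\[
\omega(\zeta,r)=\sup_{\eta\in B(\zeta,r)}|\ell(\eta)-\ell(\zeta)| .
\]
We compare it with the polynomial
\[
P(\zeta,r)=\sum_{1\le|I|\le S}r^{|I|}\,|X_I\ell(\zeta)|,
\]
which depends on $\zeta$ only through $q$. For $0<t\le1$,
\begin{equation}\label{eq:scale}
t^SP(\zeta,r)\le P(\zeta,tr)\le tP(\zeta,r).
\end{equation}
The brackets of length at most $S$ span and $\partial_z\ell=1$. Hence $r^S\lesssim P(\zeta,r)\lesssim r$ for $r\le1$, uniformly in $\rho$.

\begin{lemma}\label{lem:osc}
After decreasing $r_0$, we have $\omega(\zeta,r)\asymp P(\zeta,r)$ for all $\zeta$, $\rho$ and $r\le r_0$.
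\end{lemma}
\begin{proof}
The points of $B(\zeta,r)$ are the endpoints $\eta$ at time $1$ of the undisturbed paths from $\zeta$ with input $rv$, where $|v|\le1$. Iterating the fundamental theorem of calculus gives
\[
\ell(\eta)-\ell(\zeta)=\sum_{|I|\le S}r^{|I|}X_I\ell(\zeta)\,\sigma_I(v)+O(r^{S+1}),
\]
where the $\sigma_I(v)$ are the iterated integrals of $v$. They are linearly independent functions of $v$ \cite{fliess}. So $\sup_{|v|\le1}|\sum_Ic_I\sigma_I(v)|$ is a norm on the finite dimensional space of coefficients, and is comparable to $\sum_I|c_I|$. Since $P\gtrsim r^S$, the remainder is absorbed for small $r$.
\end{proof}

Let $r(\zeta,w)$ be the solution of $P(\zeta,r)=w$, and let $R(w)=\max_\zeta r(\zeta,w)$. We use these for $w\le w_0$. Since $R(w)\lesssim w^{1/S}$, the constant $w_0$ can be chosen so that all radii below are less than $r_0$. By \eqref{eq:scale},
\begin{equation}\label{eq:R}
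R(w)\le(w/w')^{1/S}R(w'),\qquad w\le w'\le w_0 .
\end{equation}

A large ball inside the strip makes the strip cheap. Choose $\zeta$ with $\ell(\zeta)=0$ and $r(\zeta,w)=R(w)$. By Lemma \ref{lem:osc} and \eqref{eq:scale}, $B(\zeta,r)\subset\{|\ell|\le w\}$ for some $r\asymp R(w)$. Insert $\varphi=\min\{1,(2-\dist(\zeta,\cdot)/r)_+\}$ in \eqref{eq:beta}. Facts 1 and 3 give
\begin{equation}\label{eq:ball}
\beta_\rho(w)\lesssim R(w)^{-2}+\gamma,\qquad w\le w_0 .
\end{equation}
In particular $\beta_\rho(w)\lesssim\gamma$ for $w\ge w_0$.

The next proposition shows that the price grows geometrically as the strip narrows. For this reason the last stages of a search dominate its cost.

\begin{proposition}\label{prop:reg}
There is $\kappa>0$, depending only on the agent, such that for all $\rho$ and $0<w\le w'\le1$,
\begin{align}
\beta_\rho(w)&\le2(w'/w)\,\beta_\rho(w'),\label{eq:doub}\\
\beta_\rho(w')&\lesssim(w/w')^\kappa\beta_\rho(w)+\gamma,\label{eq:rev}\\
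\beta_\rho(w)&\gtrsim w^{-\kappa}.\label{eq:poly}
\end{align}
\end{proposition}
\begin{proof}
The wider strip is covered by $\lceil w'/w\rceil$ translates of the narrower one. This gives \eqref{eq:doub}.

For the other claims we first find a ball outside the strip near each of its points. Let $|\ell(\zeta)|\le w$ and $r=r(\zeta,Aw)$, with the constant $A$ so large that $\omega(\zeta,r)>4w$. Some $\eta\in B(\zeta,r)$ then has $|\ell(\eta)|\ge3w$. By Lemma \ref{lem:osc} and \eqref{eq:scale}, $\omega(\zeta,2r)\lesssim w$, and for $t\le1$,
\[
\omega(\eta,tr)\lesssim t\,\omega(\eta,r)\le2t\,\omega(\zeta,2r)\lesssim tw .
\]
So for a small constant $t$ and a constant $K\ge\max(A,2)$, the ball $B'=B(\eta,tr)$ satisfies
\[
B'\subset B(\zeta,2r)\cap\{w<|\ell|\le Kw\}.
\]
This construction is valid whenever $Kw\le w_0$.

By the Vitali covering lemma there are disjoint balls $B(\zeta_i,2r_i)$ of this kind such that the $B(\zeta_i,10r_i)$ cover the strip. Partition the strip into measurable sets $E_i\subset B(\zeta_i,10r_i)$. The balls $B_i'$ are disjoint, and $|E_i|\lesssim|B_i'|$ by Fact 1. By Fact 2, for $\xi\in E_i$ and $\xi'\in B_i'$,
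\[
\varphi(\xi)^2\lesssim\varphi(\xi')^2+r_i^2\big(G(\xi)^2+G(\xi')^2\big).
\]
Integrate over $\xi$, average over $\xi'$ and sum over $i$. For a constant $C$ we obtain
\[
m(w)\le C\big(m(Kw)-m(w)+R(Kw)^2\cE(\varphi)\big).
\]
With $\lambda=C/(C+1)<1$, this reads
\[
m(w)\le\lambda\big(m(Kw)+R(Kw)^2\cE(\varphi)\big).
\]
Iterate from $w'\le w_0$ and use \eqref{eq:R}:
\[
m(K^{-n}w')\le\lambda^nm(w')+R(w')^2\cE(\varphi)\sum_{j=0}^{n-1}\lambda^{n-j}K^{-2j/S}.
\]
The sum decays geometrically in $n$. Hence, for some $\kappa>0$ and all $w\le w'\le w_0$,
\begin{equation}\label{eq:fill}
\frac1{\beta_\rho(w)}\lesssim\Big(\frac w{w'}\Big)^{\kappa}\Big(\frac1{\beta_\rho(w')}+R(w')^2\Big).
\end{equation}
Taking $w'=w_0$ gives \eqref{eq:poly}, which is trivial for $w\ge w_0$. If $\beta_\rho(w')$ exceeds a sufficiently large multiple of $\gamma$, then $w'\le w_0$, and $R(w')^2\lesssim1/\beta_\rho(w')$ by \eqref{eq:ball}. In that case \eqref{eq:fill} gives \eqref{eq:rev}. In the other case \eqref{eq:rev} is immediate.
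\end{proof}

\subsection{The Price in Terms of Lie Brackets}
\begin{definition}\label{def:degree}
The agent has \emph{degree} $s$ if the following hold for every $\rho\in[-1,1]^{d-1}$.
\begin{itemize}
\item[(D1)] At every state, $X_{[I]}\ell\ne0$ for some $I$ with $|I|\le s$.
\item[(D2)] At some state, $X_I\ell=0$ for all $I$ with $1\le|I|<s$.
\end{itemize}
\end{definition}
Having a degree is assumed only in the next theorem, and is not needed for \eqref{eq:main}.

\begin{theorem}\label{thm:degree}
If the agent has degree $s$, then for $0<w\le1$ and $\gamma\ge1$,
\[
\beta(w)\asymp\begin{cases}\gamma+\sqrt\gamma/w,&s=1,\\ \gamma+w^{-2/s},&s\ge2.\end{cases}
\]
\end{theorem}
\begin{proof}
\textit{Upper bounds.} At the state in (D2) we have $P(\zeta,r)\lesssim r^s$. So $R(w)\gtrsim w^{1/s}$, and \eqref{eq:ball} gives the bound for $s\ge2$. For $s=1$ take $\varphi=\chi(|x|)\chi(\sqrt\gamma\,\ell)$. Then $\cE(\varphi)\lesssim\sqrt\gamma$ and $m(w)\gtrsim\min(w,\gamma^{-1/2})$.

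For the lower bounds it suffices to treat one slope, say $\rho=0$, and we already know that $\beta\ge\gamma$. Fix $\varphi\in C_c^\infty(M)$ and write $\cE=\cE(\varphi)$.

\textit{Lower bound for $s\ge3$.} By (D1) the field
\[
Z=\frac{\sum_{|I|\le s}(X_{[I]}\ell)\,X_{[I]}}{\sum_{|I|\le s}(X_{[I]}\ell)^2}
\]
is smooth and translation invariant, and $Z\ell=1$. Its flow has Jacobian $1+O(t)$. Facts 1 and 2 give
\[
\|\varphi\circ e^{tZ}-\varphi\|_2\lesssim|t|^{1/s}\cE^{1/2}
\]
for small $t$. The maps $e^{\pm wZ}$ carry $\{|\ell|\le w\}$ onto the two halves of $\{|\ell|\le2w\}$. On one of these halves the integral of $\varphi^2$ is at most $m(2w)/2$. Thus $y(w)=w^{-1/s}m(w)^{1/2}$ satisfies
\[
y(w)\le(1+O(w))\,2^{1/s-1/2}\,y(2w)+O(\cE^{1/2}).
\]
For $w$ below a constant, the coefficient of $y(2w)$ is at most $0.95$. For larger $w$ we have $y(w)\lesssim\|\varphi\|_2\le\cE^{1/2}$. Iteration gives $m(w)\lesssim w^{2/s}\cE$.

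\textit{Lower bound for $s=1$.} Give $\Sigma=\{\ell=0\}$ the measure $d\sigma=dx\,dq$, so that $dp\,dq=d\ell\,d\sigma$. For $E\subset\Sigma$ let $\|\cdot\|_E$ be the norm of $L^2(E,\sigma)$. By vertical translation, a bound $\|\varphi\|_\Sigma^2\le C\cE$ for all $\varphi$ implies $m(w)\le2wC\cE$.

Put $g=X\ell$ and $Z_1=\sum_ig_iX_i$, and let $\Phi_t=e^{tZ_1}$ for $0\le t\le1$. Since $|Z_1g|\lesssim|g|$, we have $|g\circ\Phi_t|\asymp|g|$ and $\dist(\zeta,\Phi_t\zeta)\lesssim|g(\zeta)|$. Since $Z_1\ell=|g|^2$, the map $(t,\zeta)\mapsto\Phi_t\zeta$ is injective on $[0,1]\times(\Sigma\cap\{g\ne0\})$, with Jacobian comparable to $|g(\zeta)|^2$. So for $f\ge0$,
\begin{equation}\label{eq:jac}
\int_0^1\!\!\int_\Sigma(f\circ\Phi_t)\,|g|^2\,d\sigma\,dt\lesssim\int_Mf .
\end{equation}
Integrate $Z_1\varphi$ along the flow, and apply the Cauchy--Schwarz inequality and \eqref{eq:jac} with $f=|X\varphi|^2$. This gives
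\begin{equation}\label{eq:lift}
\|\varphi-\varphi\circ\Phi_t\|_\Sigma^2\lesssim t\,\cE .
\end{equation}
For a constant $g_*>0$ let $\Sigma_1=\Sigma\cap\{|g|\ge g_*\}$. Average \eqref{eq:lift} over $t\in[0,\gamma^{-1/2}]$ and use \eqref{eq:jac} with $f=\varphi^2$:
\begin{equation}\label{eq:nonchar}
\|\varphi\|_{\Sigma_1}^2\lesssim\gamma^{-1/2}\cE+\gamma^{1/2}\!\int\varphi^2\lesssim\gamma^{-1/2}\cE .
\end{equation}
So far we have not used the degree. If $s=1$, then (D1) gives $\Sigma_1=\Sigma$ for small $g_*$, and the bound follows.

\textit{Lower bound for $s=2$.} It remains to control $\varphi$ on $\Sigma_0=\Sigma\setminus\Sigma_1$. We use a motion along the boundary that expands measure there. Let
\[
c_{ij}=[X_i,X_j]\ell=X_ig_j-X_jg_i,\quad Z_2=\sum_{i,j}c_{ij}g_jX_i .
\]
By antisymmetry $Z_2\ell=0$, and
\[
\dv Z_2=\sum_{i,j}c_{ij}X_ig_j+O(|g|)=\tfrac12\sum_{i,j}c_{ij}^2+O(|g|).
\]
As $Z_2$ is tangent to every level set of $\ell$, this is also its divergence on $(\Sigma,\sigma)$. By (D1) and compactness it is bounded below by a positive constant wherever $|g|$ is small.

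Let $\Psi=e^{Z_2}$. It is a diffeomorphism of $\Sigma$ with Jacobian $\asymp1$. Since $|Z_2g|\lesssim|g|$, the value of $|g|$ changes by a bounded factor during one unit of time, and $\dist(\zeta,\Psi\zeta)\lesssim|g(\zeta)|$. So if $g_*$ is small, the Jacobian of $\Psi$ on $\Sigma_0$ is at least a constant greater than $1$. Hence, for a constant $\lambda<1$,
\begin{equation}\label{eq:expand}
\|\varphi\circ\Psi\|_{\Sigma_0}\le\lambda\|\varphi\|_\Sigma .
\end{equation}
For $\zeta\in\Sigma_0$ we have $\dist(\Phi_t\zeta,\Phi_t\Psi\zeta)\lesssim|g(\zeta)|\asymp|g(\Psi\zeta)|$, and this distance is below $r_0$ if $g_*$ is small. Fact 2 and \eqref{eq:jac} with $f=G^2$ give
\[
\int_0^1\|\varphi\circ\Phi_t-\varphi\circ\Phi_t\circ\Psi\|_{\Sigma_0}^2\,dt\lesssim\cE .
\]
Two applications of \eqref{eq:lift} then give $\|\varphi-\varphi\circ\Psi\|_{\Sigma_0}^2\lesssim\cE$. Together with \eqref{eq:nonchar} and \eqref{eq:expand},
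\[
\|\varphi\|_\Sigma\le\lambda\|\varphi\|_\Sigma+O(\cE^{1/2}).
\]
Therefore $\|\varphi\|_\Sigma^2\lesssim\cE$, and $m(w)\lesssim w\,\cE$.
\end{proof}

\subsection{The One Step Control Problem}
Put $b_i=\frac12\dv X_i$ and $v=u-b$. The generator of \eqref{eq:dyn} is
\[
\mathcal A^u=\tfrac12\Delta+v\cdot X .
\]
Since $b$ is bounded and $\gamma\ge1$, we have $|v|^2+\gamma\asymp|u|^2+\gamma$. For the unicycle $b=0$.

We work on two spaces $N$. For the algorithm, $N=M$, and we let $\mathcal K=[-5,5]^d\times Q$. For the lower bound, $N$ is the compact quotient $N_\rho$ of $M$ in which the coordinates $(x,\ell)$ are taken modulo $\mathbb Z^d$, and we let $\mathcal K=N_\rho$. The fields $X_i$ and the form $\cE$ descend to $N_\rho$. Below, $K_t$ denotes constants that depend only on the agent and on $t$.

\begin{proposition}\label{prop:bellman}
Let $V:N\to[0,1]$ be smooth, supported in $\mathcal K$ and not identically zero. Let
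\[
\mu=\inf_{\varphi\in C_c^\infty(N)}\frac{\cE(\varphi)}{\int V\varphi^2}\ \ge\gamma .
\]
There is a smooth function $U$ on $N$, bounded below, such that for every input value $u$,
\begin{equation}\label{eq:bellman}
|v|^2+\gamma+\mathcal A^uU=\mu V+\big|v+\tfrac12XU\big|^2 .
\end{equation}
Moreover, for all $\zeta\in\mathcal K$ and $0<t\le1$,
\begin{equation}\label{eq:oscU}
U(\zeta)-\inf U\le3t\mu+K_t\gamma .
\end{equation}
\end{proposition}
\begin{proof}
By the compactness in Fact 4, the infimum is attained at a function $H$ in the $\cE$-closure of $C_c^\infty(N)$. Replacing $H$ by a multiple of $|H|$, we may assume $H\ge0$ and $\|H\|_2=1$. Then
\[
-\Delta H+\gamma H=\mu VH,
\]
so $H$ is smooth. Let $\Pi_t$ be the semigroup of $\Delta/2$ on $N$. The Feynman--Kac formula gives
\begin{equation}\label{eq:fk}
e^{-\gamma t/2}\,\Pi_tH\le H\le e^{\mu t/2}\,\Pi_tH .
\end{equation}
In particular $H>0$. For $U=-2\log H$ we get $\frac12\Delta U=\mu V-\gamma+\frac14|XU|^2$, which is \eqref{eq:bellman}.

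We need two bounds on the kernel of $\Pi_t$. On $M$ we have $\pi_t(\zeta,\eta)^2\le\pi_t(\zeta,\zeta)\pi_t(\eta,\eta)\le K_t$, because the diagonal depends only on $q$. The displacement of the diffusion has Gaussian tails, since its coefficients are bounded. In the Chapman--Kolmogorov formula at time $t/2$, the intermediate position is at least $|p-p'|/2$ from one of the end positions $p,p'$. By symmetry it follows that $\pi_t\le K_te^{-|p-p'|^2/K_t}$. The kernel on $N_\rho$ is a lattice sum of $\pi_t$, so it too is at most $K_t$, uniformly in $\rho$. On either space, positivity and continuity of $\pi_1$ show that the kernel at time $1$ is $\gtrsim1$ on $\mathcal K\times\mathcal K$.

The upper bound in \eqref{eq:fk} and the Cauchy--Schwarz inequality now give $\sup H\le K_te^{\mu t/2}$. Also $\mu\int VH^2=\cE(H)\ge1$, so $\int_{\mathcal K}H\ge1/(\mu\sup H)$. The lower bound in \eqref{eq:fk} at time $1$ gives
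\[
H(\zeta)\gtrsim\frac{e^{-\gamma/2}}{\mu\sup H},\qquad\zeta\in\mathcal K .
\]
Therefore
\[
2\log\frac{\sup H}{H(\zeta)}\le2t\mu+\gamma+2\log\mu+K_t .
\]
Since $2\log\mu\le t\mu+K_t$ and $\gamma\ge1$, this proves \eqref{eq:oscU}.
\end{proof}

Identity \eqref{eq:bellman} implies the Bellman equation
\[
\min_u\big\{|u-b|^2+\gamma-\mu V+\mathcal A^uU\big\}=0
\]
of an agent that is credited $\mu V$ per unit time. The minimizer solves the one step problem
\begin{equation}\label{eq:onestep}
u^*=\argmin_u\big\{|u-b|^2+u\cdot XU\big\}=b-\tfrac12XU .
\end{equation}
Apart from the change in $U$, every policy pays at least $\mu$ for each unit of $\int V\,dt$, measured by the cost $|v|^2+\gamma$. The feedback $u^*$ pays exactly $\mu$. Both bounds on $J^*$ come from this observation.

\subsection{The Lower Bound}
\begin{proposition}\label{prop:lower}
Let $\eps\le1/16$ and $\delta\le1/4$. If $a\le9/10$, then $J^*(\eps,\delta)\gtrsim a^{-2}\beta(\eps)\log(1/\delta)$. For exact labels, $J^*(\eps,\delta)\gtrsim\beta(\eps)$.
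\end{proposition}
\begin{proof}
Fix $\rho$. On $N_\rho$ let $V=\chi(\ell/(2\eps))$ for $|\ell|\le1/2$. Lift a test function on $N_\rho$ to $M$ and multiply it by a fixed compactly supported cutoff in $(x,\ell)$ that equals $1$ on $[-\frac12,\frac12]^d$. This increases $\cE$ by at most a constant factor. Hence, by \eqref{eq:doub},
\[
\mu\gtrsim\beta_\rho(4\eps)\gtrsim\beta_\rho(\eps).
\]

Take an $(\eps,\delta)$-correct policy of finite cost. Let $\theta_\pm=(\rho,\pm2\eps)$ and $T=\E_{\theta_+}\int_0^\tau V\,dt$. The two classifiers disagree only where $V=1$. The event $\{\hat c>0\}$ has probability at least $1-\delta$ under $\theta_+$ and at most $\delta$ under $\theta_-$. The actuator noise has the same law in both cases, so only the labels contribute to the divergence. For $a\le9/10$, the data processing inequality gives
\[
4a^2T\ge DT\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .
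\]
For exact labels, run the two experiments with the same actuator noise, clock and randomization. They coincide unless a tick occurs by time $\tau$ at a state where $V=1$. That event has probability at most $T$, so $T\ge1-2\delta$. In either case $T\ge1/16$.

Let $C=\E_{\theta_+}\int_0^\tau(|v|^2+\gamma)\,dt$. Apply It\^o's formula to $U$. The martingale term has mean zero, because $N_\rho$ is compact and $\E_{\theta_+}\tau<\infty$. By \eqref{eq:bellman}, and \eqref{eq:oscU} with $t=1/96$,
\[
C\ge\mu T-\mu/32-K\gamma\ge\mu T/2-K\gamma
\]
for a constant $K$. Also $C\ge\gamma T\ge\gamma/16$. Therefore $C\gtrsim\mu T\gtrsim\beta_\rho(\eps)T$. The constants do not depend on $\rho$, so we may take the supremum over $\rho$.
\end{proof}

\section{Algorithms}\label{sec:alg}
\subsection{Measuring the Label of a Thin Box}
Let $V$ be as in Proposition \ref{prop:bellman} with $N=M$, and let $\nu\ge1$. The routine $\textsc{Test}(V,\nu)$ applies the feedback \eqref{eq:onestep} until $\int V(\zeta_t)\,dt$ reaches $\nu$. It then returns $\sgn\int V(\zeta_t)\,dY_t$. Both integrals start when the routine is called.

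\begin{lemma}\label{lem:test}
Suppose that $\textsc{Test}(V,\nu)$ starts in $\mathcal K$. Conditionally on the past, it ends in $\mathcal K$ almost surely and has expected cost $\lesssim\mu\nu$. If the true label is constant on $\supp V$, the routine returns it with probability at least $1-e^{-a^2\nu/4}$.
\end{lemma}
\begin{proof}
Stop the routine also at a fixed time and on leaving a compact set. By It\^o's formula, \eqref{eq:bellman}, and \eqref{eq:oscU} with $t=1$,
\[
\E\int(|v|^2+\gamma)\,dt\le\mu\nu+3\mu+K_1\gamma\lesssim\mu\nu .
\]
By monotone convergence the same bound holds up to the end of the routine or the explosion time, whichever comes first. So the duration and the energy are almost surely finite. The $X_i$ have bounded coefficients, so the path stays bounded and there is no explosion. The routine ends in $\supp V\subset\mathcal K$.

Suppose that the label on $\supp V$ is $1$; the other case is symmetric. Put $f=aV/2\le1/2$. The process $\exp(-\int f\,dY)$ has relative drift $\cosh f-1-a\sinh f$ for discrete labels, and $f^2/2-af$ for continuous labels. Both are at most $f^2-af\le-a^2V/4$. Hence
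\[
\exp\Big(-\frac a2\int V\,dY+\frac{a^2}4\int V\,dt\Big)
\]
is a nonnegative supermartingale. Markov's inequality at the end of the routine gives $\PP(\int V\,dY\le0)\le e^{-a^2\nu/4}$.
\end{proof}

\subsection{Identification of the Classifier}
Let $x^0=0$, and let $x^1,\dots,x^{d-1}$ be the standard basis of $\R^{d-1}$. For an estimate $\hat\theta\in\Theta$, a step $h\le1/16$ and an integer $l$ with $|l|\le35$, define
\[
V_{i,l}=\chi\Big(\frac{2(\ell_{\hat\theta}-lh)}h\Big)\prod_{n=1}^{d-1}\chi\big(32d\,(x_n-x^i_n)\big).
\]
Its support is a thin box parallel to the estimated boundary, and lies in $\mathcal K$. Each stage of Algorithm \ref{alg} uses these boxes to halve the error.

\begin{algorithm}
\caption{Identification under actuator noise}\label{alg}
\begin{algorithmic}[1]
\Procedure{Identify}{$\eps,\delta$}
\State $\hat\theta\gets0$, $L\gets\lceil\log_2(1/\eps)\rceil$
\For{$j=0,\dots,L-1$}
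\State $h\gets2^{-j}/16$
\State $\nu\gets4a^{-2}\log(71d\,2^{L-j}/\delta)$
\For{$i=0,\dots,d-1$}
\State Run $\textsc{Test}(V_{i,l},\nu)$ for all $|l|\le35$.
\State $l_i\gets$ least $l$ with answer $1$ ($35$ if none)
\EndFor
\State $\hat c\gets\hat c+l_0h$
\State $\hat\rho_i\gets\hat\rho_i+(l_i-l_0)h$ for $i=1,\dots,d-1$
\State Clip each coordinate of $\hat\theta$ to $[-1,1]$.
\EndFor
\State \Return $\hat\theta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any agent and either sensor of Section \ref{sec:form}. Let $\gamma\ge1$, $0<\eps\le1/16$ and $0<\delta\le1/4$. Algorithm \ref{alg} is $(\eps,\delta)$-correct, and for every $\theta\in\Theta$ its expected cost is
\[
\lesssim a^{-2}\big(\beta(\eps)+\gamma\log^2(1/\eps)\big)\log(1/\delta).
\]
Consequently there is $\eps_0>0$, depending only on the agent and $\gamma$, such that for $\eps\le\eps_0$ and $a\le9/10$,
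\[
J^*(\eps,\delta)\asymp a^{-2}\beta(\eps)\log(1/\delta).
\]
For exact labels and $\eps\le\eps_0$, $J^*(\eps,1/4)\asymp\beta(\eps)$.
\end{theorem}
\begin{proof}
\textit{Correctness.} Say that a test fails if the true label is constant on its box and the answer differs from it. Stage $j$ has $71d$ tests. By Lemma \ref{lem:test}, some test fails with probability at most $\sum_{j<L}2^{j-L}\delta\le\delta$. Assume that none fails. We show by induction that $\|\theta-\hat\theta\|_\infty\le2^{-j}=16h$ at the start of stage $j$. This holds for $j=0$.

Write $\ell_\theta=\ell_{\hat\theta}-f(x)$, where $f(x)=(\rho-\hat\rho)\cdot x+c-\hat c$. Then $|f(x^i)|\le32h$. On $\supp V_{i,l}$ we have $|\ell_{\hat\theta}-lh|\le h$ and $\|x-x^i\|_\infty\le1/(16d)$, so $|f(x)-f(x^i)|<h$. Thus the label on the box is $1$ if $lh\ge f(x^i)+2h$, and $-1$ if $lh\le f(x^i)-2h$. It follows that $|l_ih-f(x^i)|\le3h$. After the update every coordinate has error at most $6h<2^{-j-1}$, and clipping does not increase it. The final error is at most $2^{-L}\le\eps$.

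\textit{Cost.} We first show that every box of stage $j$ has $\mu\lesssim\beta(2^{-j})$. Fix a smooth $\psi$ on $\R^{d-1}$ with $\int\psi^2=1$, supported in $\|x\|_\infty\le1/(32d)$. For $\varphi\in C_c^\infty(M)$ and $y\in\R^{d-1}$ let $\varphi_y=\psi(x-y)\varphi$. With $E=\{|\ell_{\hat\theta}-lh|\le h/2\}$,
\[
\int\cE(\varphi_y)\,dy\lesssim\cE(\varphi),\qquad\int\Big(\int_E\varphi_y^2\Big)dy=\int_E\varphi^2 .
\]
So for some $y$, the quotient $\cE(\varphi_y)/\int_E\varphi_y^2$ is at most a constant times that of $\varphi$. A translation parallel to the strip moves $y$ to $x^i$. After it, $V_{i,l}=1$ on $E\cap\supp\varphi_y$. Hence $\mu\lesssim\beta_{\hat\rho}(h/2)\lesssim\beta(2^{-j})$, by \eqref{eq:doub}.

Every test starts in $\mathcal K$, whether or not earlier tests failed. Put $n=L-j$. Then $\nu\lesssim a^{-2}n\log(1/\delta)$ and $2^{-j}\ge2^{n-1}\eps$. By Lemma \ref{lem:test} and \eqref{eq:rev}, the total expected cost is
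\[
\lesssim a^{-2}\log\frac1\delta\ \sum_{n=1}^{L}n\big(2^{-\kappa n}\beta(\eps)+\gamma\big),
\]
which gives the stated bound. By \eqref{eq:poly}, $\gamma\log^2(1/\eps)\le\beta(\eps)$ for small $\eps$. Proposition \ref{prop:lower} supplies the matching lower bounds.
\end{proof}

The proof of Lemma \ref{lem:test} is unchanged if the signal level varies with the state and the past, in an unknown way, within $[a,1]$. So the upper bound also covers the two position dependent label noise models of \cite{rj}, provided that labels are correct with probability at least $(1+a)/2$. This includes the model in which the noisy region depends on the unknown classifier.

\section{Examples}\label{sec:ex}
We take $d=2$.

\textit{Agents that can always cross the boundary.} The omnidirectional agent, with $X_1=\partial_x$ and $X_2=\partial_z$, has degree $1$. So does a unicycle whose sensor is mounted ahead of the axle, since driving and turning move the sensor in independent directions.

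\textit{The unicycle.} With the sensor at the middle of the axle, as in \cite{rj}, the fields are
\[
X_1=\cos\alpha\,\partial_x+\sin\alpha\,\partial_z,\qquad X_2=\partial_\alpha .
\]
We have $X_2\ell=0$, and $X_1\ell=\sin\alpha-\rho\cos\alpha$ vanishes exactly when the heading is parallel to the line. There $[X_2,X_1]\ell=\cos\alpha+\rho\sin\alpha\ne0$. The degree is $2$.

\textit{The unicycle with $n$ trailers.} Let $\alpha_n$ be the heading of the unicycle, and let $\alpha_{n-1},\dots,\alpha_0$ be the headings of the trailers. The sensor is at the middle of the last axle. In the standard model, with unit links and unrestricted hitch angles, the undisturbed dynamics are
\begin{align*}
\dot x&=v_0\cos\alpha_0,\quad\dot z=v_0\sin\alpha_0,\quad v_n=u_1,\quad\dot\alpha_n=u_2,\\
\dot\alpha_i&=v_{i+1}\sin(\alpha_{i+1}-\alpha_i),\quad v_i=v_{i+1}\cos(\alpha_{i+1}-\alpha_i),
\end{align*}
for $0\le i<n$. Here $v_i$ is the speed of axle $i$. Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$. The brackets of length at most $F_{n+3}$ span the tangent space at every state \cite{lr,jean}. So (D1) holds with $s=S=F_{n+3}$.

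To verify (D2), start with $\alpha_0=\arctan\rho$ and all hitch angles $\alpha_{i+1}-\alpha_i$ equal to $\pi/2$. We claim that along any path with $|u|\le1$ and duration at most $r\le1$,
\[
\alpha_{n-j}-\alpha_{n-j}(0)=O(r^{F_{j+1}}),\quad v_{n-j}=O(r^{F_{j+2}-1}).
\]
This is clear for $j=0$. If it holds for $j<n$, integration shows that $\alpha_{n-j-1}$ changes by $O(r^{F_{j+2}})$. Then $\cos(\alpha_{n-j}-\alpha_{n-j-1})=O(r^{F_{j+1}})$, so $v_{n-j-1}=O(r^{F_{j+3}-1})$. This proves the claim. For $j=n$ it gives
\[
\dot\ell=v_0(\sin\alpha_0-\rho\cos\alpha_0)=O(r^{F_{n+3}-1}).
\]
Thus $\omega(\zeta,r)=O(r^{F_{n+3}})$, and Lemma \ref{lem:osc} gives (D2). The degree is $F_{n+3}$.

Theorems \ref{thm:degree} and \ref{thm:main} now give the following.

\begin{corollary}\label{cor}
Let $a\le9/10$, $\delta\le1/4$ and $\gamma\ge1$, and let $\eps$ be small in terms of the agent and $\gamma$. Then $a^2J^*(\eps,\delta)/\log(1/\delta)$ has order
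\begin{itemize}
\item $\sqrt\gamma/\eps$ for the omnidirectional agent, and for the unicycle with the sensor ahead of the axle;
\item $1/\eps$ for the unicycle with the sensor at the middle of the axle;
\item $\eps^{-2/F_{n+3}}$ for the unicycle with the sensor on the last of $n$ trailers.
\end{itemize}
\end{corollary}

The constants depend on $n$, so the comparison between vehicles is asymptotic in $\eps$. The Fibonacci exponent comes from the configurations with right angles at the hitches. These are singular for motion planning, and the same singularity shields the sensor from actuator noise.

\section{Conclusion and Future Work}\label{sec:concl}
For the driftless vehicles of Section \ref{sec:form}, we determined the minimax cost of identifying a linear classifier to high accuracy, up to constant factors. It is the product of the observation time that a statistical test needs and the price of spending that time near the boundary. One Bellman identity gives both the lower bound and the controller. For agents with a degree, Lie brackets determine the price.

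Our proofs use the absence of drift, unconstrained inputs, and noise that enters through the actuators. Agents with inertia, saturation or currents are not covered. Neither are labels taken at instants known in advance, for which the agent needs to be near the boundary only at those instants. The sharp constant in \eqref{eq:main}, and its dependence on $d$, remain open.

\end{document}
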